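\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Qq}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Lg}{\mathcal L}
\newcommand{\Wt}{\mathcal W_2}
\newcommand{\tO}{\widetilde{\mathcal O}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\clip}{clip}
\allowdisplaybreaks

\title{Deferred DIGing--SGLD: Optimal-Order Langevin Sampling over Time-Varying Networks with Finite-Variance Gradients}
\author{Claude}
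\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents holding separate parts of a dataset can sample from their joint posterior by combining stochastic gradient Langevin dynamics (SGLD) with gradient tracking. For time-varying networks, strongly convex local potentials and gradient noise of bounded variance, Bajwa et al.\ proved that this method, DIGing-SGLD, has $2$-Wasserstein error $\mathcal O(\sqrt\eta)$ at stepsize $\eta$, and so reaches accuracy $\epsilon$ in $\tO(\epsilon^{-2})$ iterations. Under a variance bound alone, this order is sharp even for centralized SGLD. We introduce Deferred DIGing-SGLD, which applies an unusually large stochastic gradient in installments and uses no additional gradients or messages. We prove that, after $\tO(1/\eta)$ iterations and uniformly in time thereafter, the law of every agent is within $\tO(\eta^2)$ of the target in relative entropy, and hence within $\tO(\eta)$ in the $2$-Wasserstein distance. The noise needs only a second moment, which may grow with the state, and no potential needs to be convex. The resulting complexity $\tO(\epsilon^{-1})$ is optimal in $\epsilon$ among all algorithms, up to logarithms. Clipping cannot replace deferral: at any clipping level, the worst-case relative entropy is at least of order $\eta^{1+\gamma}$ in dimension $d\ge 6/\gamma$.
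\end{abstract}

\section{Introduction}
Let $\pi(x)\propto e^{-f(x)}$ be a density on $\R^d$ from which we wish to draw samples. In Bayesian learning, $\pi$ is a posterior and $f$ contains one term for each observation. Langevin algorithms sample by adding Gaussian noise to gradient descent on $f$. When the dataset is large, SGLD \cite{WT} makes each step cheap by using an unbiased estimate of the gradient.

When the observations are stored by $N$ agents, the potential takes the form
\begin{equation}
f(x)=\sum_{i=1}^N f_i(x).
\end{equation}
Agent $i$ can estimate only $\nabla f_i$, and it can talk only to its current neighbors in a graph that changes over time. For this setting, Bajwa, G\"urb\"uzbalaban, Kutbay, Zhu and Zulqarnain \cite{B} combined SGLD with the DIGing gradient tracker \cite{NOS}. They assume that each $f_i$ is smooth and strongly convex and that the gradient noise has bounded variance. Their main results \cite[Theorems 3.4 and 3.5]{B} bound the long-run $2$-Wasserstein error by $\mathcal O(\sqrt\eta)$, which gives an iteration complexity of $\mathcal O(\epsilon^{-2}\log(1/\epsilon))$.

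In this work, we lower the error to $\tO(\eta)$ and the complexity to $\tO(\epsilon^{-1})$, in a stronger metric and under weaker assumptions. The obstacle is that noise of finite variance may contain rare, very large values. Applying such a value at once distorts the law of the iterate, and discarding it biases the drift. We release it gradually, so that the displacement it causes stays below the displacement caused by the injected Gaussian noise.

\subsection{Relation to Prior Work}
On static graphs, constant-stepsize Wasserstein bounds are known for decentralized SGLD \cite{GGHZ} and for its EXTRA-based variants \cite{EXTRA}. Decreasing stepsizes are analyzed in \cite{PBGG} under a log-Sobolev inequality and in \cite{KK} on directed time-varying graphs. For time-varying networks with finite-variance gradients, the best published guarantee that we know of is that of \cite{B}.

More is known for a single machine. With exact gradients, the Euler scheme has relative entropy error $\mathcal O(\eta^2)$ when the Hessian is Lipschitz \cite{MFWB}. Pedrotti and Whalley \cite{PeW} proved Wasserstein error $\mathcal O(\eta)$ for strongly convex potentials with only a Lipschitz gradient. With stochastic gradients, first-order Wasserstein bounds have been proved for bounded noise \cite{LW}, sub-Gaussian noise \cite{XR}, and mean-square Lipschitz noise with four moments \cite{PaW}. The relative entropy analysis in \cite{KL4} also assumes four moments. Some such condition is needed for SGLD itself: Paulin and Whalley \cite[Lemma 1]{PaW} show that its worst-case Wasserstein bias over noise laws of fixed variance has order $\sqrt\eta$; see also \cite[Proposition 3.6]{XR}. To improve the order in \cite{B} under the same noise assumption, one must therefore change the algorithm.

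The closest finite-variance result is due to Chen, Chewi, Daskalakis and Rakhlin \cite{CCDR}. Their centralized proximal sampler, which uses batching and rejection sampling, reaches total variation error $\epsilon$ with $\tO(1/\epsilon)$ queries, and they prove a matching lower bound. Their dependence on the dimension is much better than ours. However, total variation error $\epsilon$ implies neither Wasserstein error $\mathcal O(\epsilon)$ nor relative entropy $\mathcal O(\epsilon^2)$.

Several of our ingredients come from earlier work. Saving the unused part of a gradient is the principle of error feedback in optimization \cite{SCJ,Clip21}. Expanding a weak error along the backward equation goes back to \cite{TT}. Lemma~\ref{lem:harnack} is a version of the Girsanov proof of Wang's Harnack inequality \cite{ATW}. Proposition~\ref{prop:lower} adapts the two-point construction of \cite[Proposition 4.1]{CCDR}.

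\subsection{Our Contributions}
We propose a square-root schedule for releasing large gradients and prove that it gives every agent relative entropy error $\tO(\eta^2)$ (Theorem~\ref{thm:main}). To our knowledge, such a bound under a second-moment assumption is new even for $N=1$. The theorem covers all problems considered in \cite{B}. It also covers non-convex potentials and the state-dependent variance of mini-batch linear regression, both of which are left open there.

Two lower bounds complement the theorem. No algorithm can improve the exponent of $\epsilon$ in our complexity bound (Proposition~\ref{prop:lower}). Clipping without deferral loses almost a full order in relative entropy when the dimension is large (Proposition~\ref{prop:clip}).

\subsection{Notation}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\|X\|_{L_p}=(\E|X|^p)^{1/p}$, and $\|\psi\|_\pi=(\int|\psi|^2d\pi)^{1/2}$. Local vectors $v_i\in\R^d$ are stacked as $v\in\R^{Nd}$, and $\bar v$ is their average. An $N\times N$ matrix acts on $\R^{Nd}$ blockwise, and $J=N^{-1}1_N1_N^\top$. The projection onto the centered ball of radius $a$ is $\clip_a$; it is odd and $1$-Lipschitz. Relative entropy is $\KL$, the $2$-Wasserstein distance is $\Wt$, and $\tO$ hides logarithmic factors.

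\section{Preliminaries and Problem Formulation}
The Langevin diffusion
\begin{equation}\label{eq:LD}
dY_t=-\nabla f(Y_t)\,dt+\sqrt2\,d\mathsf B_t
\end{equation}
is reversible with respect to $\pi$. Its generator is $\Lg=\Delta-\langle\nabla f,\nabla\rangle$ and its semigroup is $(P_t)$. We say that $\pi$ satisfies a log-Sobolev inequality with constant $\lambda$ if $\int\rho\log\rho\,d\pi\le\frac2\lambda\int|\nabla\sqrt\rho|^2d\pi$ for all smooth probability densities $\rho$ with respect to $\pi$. In that case $-\Lg$ has spectral gap at least $\lambda$, and the Otto--Villani theorem gives
\begin{equation}\label{eq:T2}
\Wt^2(\pi',\pi)\le \frac2\lambda\KL(\pi'\,\|\,\pi)
\end{equation}
for every probability measure $\pi'$; see \cite{BGL} for both facts.

At iteration $k$, the agents are linked by a graph with mixing matrix $W^{(k)}$. Each agent makes one call to its stochastic gradient oracle and takes part in one round of communication. The goal is to make the law of each agent's iterate close to $\pi$ in few iterations.

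\section{Deferred DIGing-SGLD for Time-Varying Networks}
Let $x_i^{(k)}$ be the iterate of agent $i$, and let $\hat g_i^{(k)}=\nabla f_i(x_i^{(k)})+\xi_i^{(k)}$ be the answer of its oracle.

\begin{assumption}\label{as:noise}
There are $\sigma$-algebras $\mathcal H_0\subset\mathcal G_0\subset\mathcal H_1\subset\mathcal G_1\subset\cdots$ such that $x^{(0)}$ is $\mathcal H_0$-measurable and square integrable, and $\xi^{(k)}$ is $\mathcal G_k$-measurable. With $\E_k=\E[\,\cdot\mid\mathcal H_k]$,
\[
\E_k\xi_i^{(k)}=0,\qquad \E_k|\xi_i^{(k)}|^2\le\sigma^2\bigl(1+|x_i^{(k)}|^2\bigr).
\]
The injected noise $w^{(k)}\sim\mathcal N(0,I_{Nd})$ is $\mathcal H_{k+1}$-measurable and independent of $\mathcal G_k$.
\end{assumption}

The algorithm has a stepsize $\eta$ and an integer parameter $M$. Define the thresholds
\[
a_m(x)=M^{1/4}|x|+\sqrt{mM},\qquad 1\le m\le M.
\]
With $a_m=a_m(x_i^{(k)})$, agent $i$ cuts the oracle answer into the \emph{installments}
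\[
p_{i,0}^{(k)}=\clip_{a_1}\bigl(\hat g_i^{(k)}\bigr),\qquad
p_{i,\ell}^{(k)}=\clip_{a_{\ell+1}}\bigl(\hat g_i^{(k)}\bigr)-\clip_{a_\ell}\bigl(\hat g_i^{(k)}\bigr),\quad 1\le\ell<M.
\]
Installment $\ell$ is used $\ell$ iterations later. Thus the gradient applied at iteration $k$ is
\begin{equation}\label{eq:g}
g_i^{(k)}=\sum_{\ell=0}^{\min\{k,M-1\}}p_{i,\ell}^{(k-\ell)}.
\end{equation}
Starting from $y^{(0)}=g^{(0)}$, \emph{Deferred DIGing-SGLD} performs the updates
\begin{equation}\label{eq:alg}
x^{(k+1)}=W^{(k)}x^{(k)}-\eta y^{(k)}+\sqrt{2\eta}\,w^{(k)},\qquad
y^{(k+1)}=W^{(k)}y^{(k)}+g^{(k+1)}-g^{(k)}.
\end{equation}
Replacing $g$ by $\hat g$ gives the method of \cite{B}. An oracle answer has to be stored for later installments only if its norm exceeds $a_1$.

\begin{assumption}\label{as:W}
The matrices $W^{(k)}$ are deterministic, nonnegative and doubly stochastic, and they respect the graph at time $k$. For some integer $B\ge1$,
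\[
\delta:=\sup_{k\ge0}\|W^{(k+B-1)}\cdots W^{(k)}-J\|<1.
\]
We set $\tau=B/(1-\delta)$.
\end{assumption}

\begin{assumption}\label{as:f}
Each $\nabla f_i$ is $L$-Lipschitz and $|\nabla f_i(0)|\le G$. For some $\mu>0$ and all $x$, we have $\langle\nabla f(x),x\rangle\ge N(\mu|x|^2-G|x|)$. The target satisfies a log-Sobolev inequality with constant $\lambda>0$.
\end{assumption}

Assumption~\ref{as:f} is the usual dissipative setting of non-convex SGLD \cite{RRT}. If each $f_i$ is $\mu$-strongly convex and $L$-smooth, it holds with $G=\max_i|\nabla f_i(0)|$ and $\lambda=N\mu$. Hence the assumptions of \cite{B} imply ours.

\subsection{Main Results}
Fix any $\Gamma\ge3$ that is strictly larger than $N,d,L,G,\sigma,\tau,1/\mu,1/\lambda$ and $\|x^{(0)}\|_{L_2}$. For $0<\eta\le1/e$, set
\begin{equation}\label{eq:M}
\Lambda=\Gamma\log(1/\eta),\qquad M=\bigl\lfloor \eta^{-1}\Lambda^{-30}\bigr\rfloor .
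\end{equation}

\begin{theorem}\label{thm:main}
There is a universal constant $C_*$ with the following property. Suppose that Assumptions~\ref{as:noise}--\ref{as:f} hold and that $\eta\Lambda^{C_*}\le1$. Then, for every agent $i$ and every $k\ge\Lambda^{C_*}/\eta$, Deferred DIGing-SGLD satisfies
\[
\KL\bigl(\Law(x_i^{(k)})\,\|\,\pi\bigr)\le\Lambda^{C_*}\eta^2,\qquad
\Wt\bigl(\Law(x_i^{(k)}),\pi\bigr)\le\Lambda^{C_*}\eta .
\]
The same bounds hold for the network average $\bar x^{(k)}$.
\end{theorem}

\begin{corollary}\label{cor:complexity}
There is a universal constant $C'$ such that the following holds for every $\epsilon\in(0,1)$. With $\eta=\epsilon\,(\Gamma\log(\Gamma/\epsilon))^{-C'}$, every agent has Wasserstein error at most $\epsilon$ and relative entropy at most $\epsilon^2$ at all iterations
\[
k\ge \epsilon^{-1}\bigl(\Gamma\log(\Gamma/\epsilon)\bigr)^{2C'}.
\]
\end{corollary}
\begin{proof}
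Put $S=\Gamma\log(\Gamma/\epsilon)\ge3$. Then $\Lambda\le(1+2C')S$, so $\Lambda^{C_*}\le S^{C'}$ when $C'$ is large. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}[Interpretation of the schedule]
Within $m$ iterations, the deferred part of one answer produces a displacement of at most $\eta\sqrt{mM}=\sqrt{\eta M}\sqrt{\eta m}$. This is a small fraction of the Gaussian displacement over the same period. The part that is never applied lies above the level $M\approx1/\eta$, so its mean is of order $\eta$, up to logarithms.
\end{remark}

\begin{remark}[Scope]
If $|\xi_i^{(k)}|\le\Gamma(1+|x_i^{(k)}|)$ almost surely, no answer exceeds $a_1$, and Theorem~\ref{thm:main} applies to DIGing-SGLD itself. This includes mini-batch linear and logistic regression on a fixed dataset. Our gain is in the order of $\eta$ and $\epsilon$. The dependence on the other parameters is polynomial, with a large degree that we have not optimized, so the explicit bounds of \cite{B} may be smaller at moderate accuracy.
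\end{remark}

The next two results show that the exponent of $\epsilon$ is optimal and that clipping is not a substitute for deferral.

\begin{proposition}\label{prop:lower}
Let $d=1$ and $0<8\epsilon\le\min\{(N\mu)^{-1/2},\sigma/\mu\}$. Consider the two problems $f_1=\dots=f_N=\frac\mu2(x-\theta)^2$ with unknown $\theta\in\{0,8\epsilon\}$. Suppose that an algorithm with unrestricted communication calls each agent's oracle at most $K$ times. If its output has Wasserstein error at most $\epsilon$ on both problems, for all unbiased oracles of variance at most $\sigma^2$, then
\[
K\ge\frac{\sigma^2}{64\,\mu^{3/2}N^{1/2}\,\epsilon}.
\]
\end{proposition}

\begin{proposition}\label{prop:clip}
Let $N=1$, $f(x)=|x|^2/2$, $\gamma\in(0,1)$ and $d\ge6/\gamma$, and let $\eta$ be sufficiently small in terms of $d$ and $\gamma$. For every measurable $a:\R^d\to(0,\infty]$ with $a(x)\ge1+|x|$, there is an unbiased oracle of variance at most $1$ for which the iteration
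\[
x^{(0)}=0,\qquad x^{(k+1)}=x^{(k)}-\eta\clip_{a(x^{(k)})}\bigl(\hat g^{(k)}\bigr)+\sqrt{2\eta}\,w^{(k)}
\]
satisfies $\limsup_{k\to\infty}\KL(\Law(x^{(k)})\,\|\,\pi)\ge 2^{-15}\eta^{1+\gamma}$.
\end{proposition}

The level $a$ may depend on $\eta$, and $a\equiv\infty$ is the unmodified algorithm.

\subsection{Proofs of the Main Results}
We first bound the moments of the iterates. We then represent one agent's iterate as the endpoint of a Langevin diffusion with a perturbed drift, and bound the $\chi^2$ distance of that diffusion from $\pi$. The lemmas stated in this section are proved in Appendix~\ref{app:A}.

\paragraph{Conventions.}
The letter $C$ denotes universal constants. We write $A\lesssim A'$ if $A\le\Lambda^cA'$ for a universal $c$. This notation absorbs universal constants, problem parameters and powers of $\log(1/\eta)$. The constant $C_*$ is chosen last. We may therefore assume that $\log(1/\eta)$ exceeds any given universal constant, and that any quantity shown to be $\lesssim\eta^{1/4}$ is as small as we wish. With $n=\lceil8\tau\log(1/\eta)\rceil$, we have
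\[
\eta M\le\Lambda^{-30},\qquad 1/M\lesssim\eta,\qquad M^{1/4}\ge\Lambda^4,\qquad n\lesssim1,\qquad n\le M.
\]

We may also assume that each $f_i$ is smooth, with bounded derivatives of every order $\ge2$. To see this, convolve $f_i$ with $\mathcal N(0,sI_d)$. This changes $f_i$ by at most $Lds/2$ and $\nabla f_i$ by at most $L\sqrt{ds}$. By the Holley--Stroock perturbation principle \cite{BGL}, the log-Sobolev constant remains at least $\lambda e^{-NLds}$. So the same $\Gamma$ is admissible for small $s$. Run the algorithm on the smoothed problem with the same $x^{(0)}$ and $w$, and with the noise $\xi_i^{(k)}[(1+|x_{i,s}^{(k)}|^2)/(1+|x_i^{(k)}|^2)]^{1/2}$, where $x_{i,s}^{(k)}$ denotes its iterates. Assumption~\ref{as:noise} holds for this run, and $x_{i,s}^{(k)}\to x_i^{(k)}$ almost surely as $s\to0$. The entropy bound passes to the limit because $\KL$ is jointly weakly lower semicontinuous. Finally, we decrease $\mu$ and $\lambda$ so that $\mu=\lambda=1/\Gamma$.

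\subsubsection{Uniform moment bounds for the iterates}
Set $\nu_{i,0}^{(j)}=p_{i,0}^{(j)}-\nabla f_i(x_i^{(j)})$, set $\nu_{i,\ell}^{(j)}=p_{i,\ell}^{(j)}$ for $1\le\ell<M$, and set $\nu_{i,\ell}^{(j)}=0$ for $\ell\ge M$. Then $g_i^{(k)}=\nabla f_i(x_i^{(k)})+\sum_\ell\nu_{i,\ell}^{(k-\ell)}$.

\begin{lemma}\label{lem:inst}
Fix $i$ and $j$, drop them from the notation, and put $s^2=\sigma^2(1+|x|^2)$. For $\ell\ge1$ and $1\le m\le M$,
\begin{gather*}
|\nu_0|\le\min\{|\xi|,2a_1\},\qquad |\nu_\ell|\le\min\bigl\{|\xi|,\sqrt{M/\ell}\bigr\}\,\mathbf 1\{4|\xi|^2>\ell M\},\\
\E_j|\nu_\ell|\le\frac{4s^2}{\sqrt M\,\ell^{3/2}},\qquad \E_j\sum_{\ell\ge1}|\nu_\ell|\le\frac{s^2}{a_1},\qquad \Bigl|\E_j\sum_{0\le\ell<m}\nu_\ell\Bigr|\le\frac{s^2}{a_m}.
\end{gather*}
Moreover, $\sum_{\ell\ge1}|\nu_\ell|\le M$ and $|g|\le M^{1/4}|x|+M$.
\end{lemma}

The network enters only through the next lemma. Let $\Phi(k,s)=W^{(k-1)}\cdots W^{(s)}$, with $\Phi(k,k)=I_N$.

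\begin{lemma}\label{lem:filter}
There are deterministic matrices $\Psi(k,s)$, with $J\Psi(k,s)=J$, such that
\[
x^{(k)}=\Phi(k,0)x^{(0)}+\sum_{s<k}\Bigl[-\eta\Psi(k,s)g^{(s)}+\sqrt{2\eta}\,\Phi(k,s+1)w^{(s)}\Bigr].
\]
Furthermore, $\|\Phi(k,s)-J\|\le e^{1-(k-s)/\tau}$ and $\|\Psi(k,s)-J\|\le C\tau e^{-(k-s)/(2\tau)}$.
\end{lemma}

\begin{lemma}\label{lem:moment}
Suppose that $x^{(0)}$ is deterministic. Put $p=\log(1/\eta)$ and $b_k=1+|x^{(0)}|e^{-\eta k/(4\Gamma)}$. Then $\|x^{(k)}\|_{L_p}\le C\Gamma^3\Lambda b_k$ for all $k$. For $k\ge n$,
\begin{equation}\label{eq:window}
x^{(k)}=Jx^{(k)}+z^{(k)}-\eta\sum_{s=k-n}^{k-1}(\Psi(k,s)-J)g^{(s)}+\Upsilon^{(k)},
\end{equation}
where $z^{(k)}=\sqrt{2\eta}\sum_{s=k-n}^{k-1}(\Phi(k,s+1)-J)w^{(s)}$, and where $\Upsilon^{(k)}$ is $\mathcal H_{k-n}$-measurable with $\|\Upsilon^{(k)}\|_{L_p}\lesssim\eta^2b_k$.
\end{lemma}

\subsubsection{A perturbed diffusion ending at one agent's iterate}\label{sec:aux}
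Let $K=\lceil\Lambda^{c_1}/\eta\rceil$, where the universal constant $c_1\ge1$ is fixed in Section~\ref{sec:finish}. Fix an agent $\iota$ and an iteration $k_*\ge2K$. Until Section~\ref{sec:finish}, assume that $x^{(0)}$ is deterministic and that
\begin{equation}\label{eq:init}
|x^{(0)}|\le e^{\eta k_*/(16\Gamma)}.
\end{equation}
Then $b_k\le2$ for $k\ge k_*/4$. \emph{We now shift the iteration counter so that $k_*$ becomes $K$.} By Lemma~\ref{lem:moment} and Markov's inequality in $L_p$,
\begin{equation}\label{eq:tail}
\Pp\bigl(|x^{(k)}|>\Lambda^4\bigr)\le\eta^{20},\qquad -7M\le k\le K.
\end{equation}

Call a step $k\in\{0,\dots,K-1\}$ \emph{regular} if $k<K-n$, and \emph{terminal} otherwise. For regular $k$, let $\alpha_k=\beta_k=1_N/N$. For terminal $k$, let $\alpha_k$ and $\beta_k$ be row $\iota$ of $\Phi(K,k+1)$ and of $\Psi(K,k)$, respectively. Define $\zeta_0=\bar x^{(0)}$ and
\begin{equation}\label{eq:zeta}
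\zeta_{k+1}=\zeta_k-\eta\sum_i\beta_{k,i}g_i^{(k)}+\sqrt{2\eta}\sum_i\alpha_{k,i}w_i^{(k)}+\mathbf 1\{k=K-1\}\Upsilon_\iota^{(K)}.
\end{equation}
Then $\zeta_k=\bar x^{(k)}$ for $k\le K-n$, and $\zeta_K=x_\iota^{(K)}$ by \eqref{eq:window}. To treat the network average instead, declare every step regular and omit the last term of \eqref{eq:zeta}; the rest of the proof is unchanged.

Since $\alpha_k$ is a probability vector, $h_k:=\eta|\alpha_k|^2$ lies in $[\eta/N,\eta]$. Put $t_k=\sum_{0\le s<k}h_s$, and identify step $k$ with the interval $[t_k,t_{k+1})$. Note that $t_K\lesssim1$. Using independent Brownian bridges, construct a Brownian motion with $\mathsf B_{t_{k+1}}-\mathsf B_{t_k}=\sqrt\eta\sum_i\alpha_{k,i}w_i^{(k)}$. Also draw an independent point $X'\sim\pi$. For $t$ in step $k$, let $\F_t$ be generated by $\mathcal G_k$, $X'$ and $(\mathsf B_r)_{r\le t}$. Then $\mathsf B$ is an $(\F_t)$-Brownian motion. From now on, for $j\ge0$, the expectation $\E_j$ also conditions on $X'$ and $(\mathsf B_r)_{r\le t_j}$. This does not affect Lemma~\ref{lem:inst}.

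We switch off the gradient noise at rare, predictable times. Let $\omega_i^{(j)}=\min\{1,4|\xi_i^{(j)}|^2/M\}$. For $j\ge-2M$, let $I_j$ be the indicator of the $\mathcal H_j$-measurable event
\[
|x^{(j)}|\le\Lambda^4\quad\text{and}\quad\max_i\sum_{s=j-5M}^{j-1}\omega_i^{(s)}\le\Lambda^{10}-1 .
\]
Define
\[
A_{j,\ell}=I_j\sum_i|\nu_{i,\ell}^{(j)}|,\qquad
U_{j,\ell}=\frac{\eta I_j}{h_{j+\ell}}\sum_i\beta_{j+\ell,i}\nu_{i,\ell}^{(j)},\qquad
F_k=\frac{\eta}{h_k}\sum_i\beta_{k,i}\nabla f_i ,
\]
where $U_{j,\ell}$ is needed only for $0\le j+\ell<K$. We have $|U_{j,\ell}|\lesssim A_{j,\ell}$, and $F_k=\nabla f$ on regular steps. Let $D=\Lambda^{c_2}$ for a sufficiently large universal $c_2$, and put
\[
\varrho=D\sqrt\eta,\qquad \varrho_k=D\eta\Bigl(1+\sum_{s=k-n}^{k-1}\sum_\ell A_{s-\ell,\ell}\Bigr),\qquad V_k^1(x,x')=\clip_\varrho\bigl(F_k(x)-F_k(x')\bigr).
\]
On regular steps, set
\begin{align*}
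V_k^2(x,x')&=\sum_i\bigl[\nabla f_i\bigl(x+\clip_\varrho(z_i^{(k)})\bigr)-\nabla f_i(x)\bigr],\\
r_k&=\clip_{\varrho_k}\Bigl(\sum_i\bigl[\nabla f_i(x_i^{(k)})-\nabla f_i(\zeta_k+z_i^{(k)})\bigr]\Bigr).
\end{align*}
On terminal steps, set
\begin{align*}
V_k^2(x,x')&=\clip_D\bigl(F_k(x')-\nabla f(x')\bigr),\\
r_k&=\clip_\varrho\Bigl(\frac\eta{h_k}\sum_i\beta_{k,i}\bigl[\nabla f_i(x_i^{(k)})-\nabla f_i(\zeta_k)\bigr]-\frac{\mathbf 1\{k=K-1\}}{h_k}\Upsilon_\iota^{(K)}\Bigr).
\end{align*}
Let $X_0=\zeta_0$ if $|\zeta_0|\le\Lambda^4$, and let $X_0=X'$ otherwise. On step $k$, let $X$ solve
\begin{equation}\label{eq:X}
dX_t=-\bigl(\nabla f(X_t)+u_t\bigr)dt+\sqrt2\,d\mathsf B_t,\qquad
u_t=\sum_\ell U_{k-\ell,\ell}+(V_k^1+V_k^2)(X_{t_k},X_t)+r_k .
\end{equation}
The drift is an $\F_{t_k}$-measurable Lipschitz function of $X_t$, so there is a unique solution for each Brownian path. Let $\rho_k$ be the density of $X_{t_k}$ with respect to $\pi$, and let $\chi_k=\|\rho_k-1\|_\pi$.

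\begin{lemma}\label{lem:aux}
The process $X$ has the following properties.
\begin{enumerate}
\item[(i)] Let $\bar u_t$ be the sum of the norms of the terms $U_{k-\ell,\ell}$, $V_k^1$, $V_k^2$ and $r_k$ in $u_t$. Over any $4M$ consecutive steps, $\int\bar u_t^2\,dt\le1$ almost surely. Also, $\sum_\ell A_{k-\ell,\ell}\lesssim\eta^{-1/2}$ for $k\ge-n$.
\item[(ii)] For $j\ge0$, we have $\E_jA_{j,\ell}^2\lesssim1$ for all $\ell$, and $\E_jA_{j,\ell}\lesssim\sqrt\eta\,\ell^{-3/2}$ for $\ell\ge1$. If $1\le m\le\min\{M,\lceil(K-j)/2\rceil\}$, then
\begin{equation}\label{eq:partial}
\Bigl|\sum_{\ell<m}h_{j+\ell}\,\E_jU_{j,\ell}\Bigr|\lesssim\eta\sqrt{\eta/m}.
\end{equation}
\item[(iii)] $\Pp(X_{t_K}\ne\zeta_K)\le\eta^{10}$.
\item[(iv)] $-\log\pi(x)\lesssim1+|x|^2$ and $\log(1+\chi_0)\lesssim1$, with exponents that do not depend on $c_1$.
\end{enumerate}
\end{lemma}

\subsubsection{$\chi^2$ distance between the perturbed diffusion and $\pi$}
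Let $Y$ be a stationary solution of \eqref{eq:LD}, independent of everything else. Put $\chi_k^*=\max\{\chi_j:(k-3M)_+\le j\le k\}$. We say that a random variable $R\ge0$ has \emph{weight at most $a$ at step $k$} if
\[
R\le\sum_{j=(k-2M)_+}^kR_j\quad\text{and}\quad \sum_j\operatorname*{ess\,sup}\E_jR_j\le a
\]
for some nonnegative $\F_{t_j}$-measurable variables $R_j$. The following estimate uses only these conditional first moments. This is what allows us to work with finite-variance noise.

\begin{lemma}\label{lem:harnack}
Suppose that $R$ has weight at most $a$ at step $k$. Let $\Xi\ge0$ be a measurable functional of the path on $[t_k,t_{\min\{k+2M,K\}}]$. Then
\[
\E[R\,\Xi(X)]\le2a\Bigl(1+\max_{(k-2M)_+\le j\le k}\chi_j\Bigr)\|\Xi(Y)\|_{L_2}.
\]
In particular, every $\chi_k$ is finite.
\end{lemma}

The next two lemmas treat $V^1$ and $V^2$. The first replaces $X$ by $Y$, and the second finds a cancellation at stationarity.

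\begin{lemma}\label{lem:decouple}
Let $t$ lie in a step $k\ge2M$, and let $V\in\{V_k^1,V_k^2\}$ be bounded by a constant $v$. For every bounded measurable vector field $\psi$,
\[
\bigl|\E\langle V(X_{t_k},X_t),\psi(X_t)\rangle-\E\langle V(Y_{t_k},Y_t),\psi(Y_t)\rangle\bigr|\lesssim v\,(\sqrt\eta+\chi_k^*)\,\|\psi\|_\pi .
\]
\end{lemma}

\begin{lemma}\label{lem:stat}
Let $t$ lie in step $k$, and let $\phi$ be bounded and smooth with bounded derivatives. If $V=V_k^1$, or if $V=V_k^2$ and $k$ is regular, then
\[
\bigl|\E\langle V(Y_{t_k},Y_t),\nabla\phi(Y_t)\rangle\bigr|\lesssim\min\Bigl\{\sqrt\eta\,\|\nabla\phi\|_\pi,\ \eta\bigl(\|\nabla^2\phi\|_\pi+\|\Lg\phi\|_\pi\bigr)\Bigr\}.
\]
If $V=V_k^2$ and $k$ is terminal, the left side is $\lesssim\|\phi\|_\pi$.
\end{lemma}

Combining these estimates with the backward equation gives the central bound.

\begin{lemma}\label{lem:chi}
We have $\chi_K\lesssim\eta+(1+\chi_0)e^{-\lambda t_K/2}$.
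\end{lemma}

\subsubsection{Completing the proof of Theorem~\ref{thm:main}}\label{sec:finish}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\lambda t_K\ge\Lambda^{c_1}/\Gamma^2$. By Lemma~\ref{lem:aux}(iv), we can fix $c_1$ so large that $(1+\chi_0)e^{-\lambda t_K/2}\le\eta$ and $e^{-\eta K/(4\Gamma)}\le\eta^2$. Lemma~\ref{lem:chi} then gives $\chi_K\lesssim\eta$.

Let $\rho$ be the density of $\zeta_K$ with respect to $\pi$. By Lemma~\ref{lem:aux}(iii),
\begin{equation}\label{eq:hell}
\|\sqrt\rho-1\|_\pi^2\le2\int|\rho-\rho_K|\,d\pi+2\chi_K^2\lesssim\eta^2 .
\end{equation}
The last update in \eqref{eq:alg} adds independent Gaussian noise, so the Lebesgue density of $\zeta_K$ is at most $(N/\eta)^{d/2}$. Together with Lemma~\ref{lem:aux}(iv), this gives
\begin{equation}\label{eq:logrho}
\log_+\rho(x)\lesssim1+|x|^2 .
\end{equation}
The relative entropy equals $\int(\rho\log\rho-\rho+1)\,d\pi$. On the ball $\mathcal B=\{|x|\le\Lambda^4\}$, we use the elementary inequality
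\[
r\log r-r+1\le C(1+\log_+r)(\sqrt r-1)^2,\qquad r\ge0.
\]
By \eqref{eq:hell} and \eqref{eq:logrho}, the integral over $\mathcal B$ is $\lesssim\eta^2$. Outside $\mathcal B$, the integrand is at most $1+\rho\log_+\rho$. Here
\[
\pi(\mathcal B^c)\le2\Pp(\zeta_K\notin\mathcal B)+2\|\sqrt\rho-1\|_\pi^2\lesssim\eta^2,\qquad \E\bigl[(1+|\zeta_K|^2)\mathbf 1\{\zeta_K\notin\mathcal B\}\bigr]\lesssim\eta^{10},
\]
by \eqref{eq:tail}, Lemma~\ref{lem:moment} and the Cauchy--Schwarz inequality. So the relative entropy is $\lesssim\eta^2$ whenever \eqref{eq:init} holds.

Return to the original counter. If \eqref{eq:init} fails, \eqref{eq:logrho} remains valid. With Lemma~\ref{lem:moment}, it shows that the relative entropy is $\lesssim b_{k_*}^2\le4|x^{(0)}|^2e^{-\eta k_*/(8\Gamma)}\le4|x^{(0)}|^2\eta^2$. For random $x^{(0)}$, condition on $x^{(0)}$, which preserves Assumption~\ref{as:noise}, and use the convexity of $\KL$. This gives
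\[
\KL\bigl(\Law(x_\iota^{(k_*)})\,\|\,\pi\bigr)\lesssim(1+\E|x^{(0)}|^2)\,\eta^2\lesssim\eta^2,
\]
and likewise for $\bar x^{(k_*)}$. The Wasserstein bound follows from \eqref{eq:T2}.
\end{proof}

\subsubsection{Proofs of the lower bounds}
\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For $\theta=0$, use the exact oracle $\mu x$. For $\theta=8\epsilon$, return $\mu x-\mu\theta b/q$, where $b$ is a fresh Bernoulli variable with mean $q=\mu^2\theta^2/\sigma^2$. This oracle is unbiased and has variance at most $\sigma^2$. The two runs can be coupled to agree with probability at least $1-NKq$.

Put $s=(N\mu)^{-1/2}$. The function $s\sin(x/s)$ is $1$-Lipschitz and bounded by $s$. Its means under the targets $\mathcal N(0,s^2)$ and $\mathcal N(8\epsilon,s^2)$ differ by $se^{-1/2}\sin(8\epsilon/s)\ge4\epsilon$. Hence $4\epsilon\le2\epsilon+2sNKq$, which rearranges to the claim.
\end{proof}

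\begin{proof}[Proof of Proposition~\ref{prop:clip}]
Put $A=\eta^{-(1+\gamma)/2}$ and $\mathcal D=\{x:a(x)\ge|x|+A\}$. For either oracle below, we may suppose that the $\limsup$ is less than $1/8$. By Pinsker's inequality, $\Law(x^{(k)})$ is then within $1/4$ of $\pi$ in total variation for all large $k$.

\emph{Case 1: $\pi(\mathcal D)\ge1/2$.} Let $v(x)$ be $(1-\eta)x$ minus a nearest point of the lattice $(\eta A/\sqrt d)\mathbb Z^d$, so that $|v(x)|\le\eta A$. Let $\xi=\pm v(x)/\eta$ with probability $A^{-2}/2$ each, and let $\xi=0$ otherwise. No clipping occurs on $\mathcal D$. Let $\mathcal S$ be the set of points within $2\sqrt{\eta d}$ of the lattice. Since $\Pp(|w^{(k)}|^2\le2d)\ge1/2$, we get $\Pp(x^{(k+1)}\in\mathcal S)\ge A^{-2}/16$ for large $k$. On the other hand, with $C_d$ depending only on $d$,
\[
\pi(\mathcal S)\le C_d\bigl(\sqrt\eta/(\eta A)\bigr)^d\le C_d\eta^3\le A^{-2}/64 .
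\]
Relative entropy dominates the squared Hellinger distance, so it is at least $(1/4-1/8)^2A^{-2}$.

\emph{Case 2: $\pi(\mathcal D)<1/2$.} Let $\xi=0$ on $\mathcal D$. Off $\mathcal D$, let $\xi=8A(b-q)e_1$, where $b$ is Bernoulli with mean $q=(8A)^{-2}$ and $e_1$ is the first coordinate vector. Put $\nu=\clip_{a(x)}(x+\xi)-x$. Then $|\nu|\le|\xi|$, and unrolling the recursion gives $\E|x^{(k)}|\le1+\sqrt{2d}$. Off $\mathcal D$, we have $\nu=\xi$ when $b=0$, and $|\nu|\le2|x|+A$ always. So at such points the first coordinate of $\nu$ has conditional mean at most $-1/(16A)+2q|x|$. For small $\eta$ and large $k$, the mean $m_k=\E\langle x^{(k)},e_1\rangle$ therefore satisfies
\[
m_{k+1}\ge(1-\eta)m_k+\frac{\eta}{128A}.
\]
Thus $\liminf m_k\ge1/(128A)$. By \eqref{eq:T2} for the standard Gaussian, the relative entropy is at least $m_k^2/2$.
\end{proof}

\section{Conclusion}
Releasing large stochastic gradients on a square-root schedule makes DIGing-SGLD first-order accurate, up to logarithms, under a variance bound alone. The guarantee holds at every agent, in relative entropy, and without convexity. It lowers the iteration complexity on time-varying networks from $\tO(\epsilon^{-2})$ to the optimal order $\tO(\epsilon^{-1})$. The sharp dependence on the dimension and on the network remains open, as does the removal of the logarithmic factors.

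\appendix
\section{Proofs of Technical Lemmas}\label{app:A}

\subsection{Proof of Lemma~\ref{lem:inst}}
We have $|\nabla f_i(x)|\le\Gamma(1+|x|)\le a_1/2$. So $\clip_{a_1}$ fixes $\nabla f_i(x)$, which gives the bounds on $\nu_0$. For every $m$,
\[
|\hat g-\clip_{a_m}(\hat g)|=(|\hat g|-a_m)_+\le(|\xi|-a_m/2)_+\le|\xi|^2/a_m .
\]
For $1\le\ell<M$, we have $|\nu_\ell|=\min\{a_{\ell+1}-a_\ell,(|\hat g|-a_\ell)_+\}$. Also $a_{\ell+1}-a_\ell\le\sqrt{M/\ell}$ and $a_\ell\ge\sqrt{\ell M}$. These facts give the pointwise bound on $\nu_\ell$, and Chebyshev's inequality gives the bound on $\E_j|\nu_\ell|$. The other two expectation bounds follow from the display, because
\[
\sum_{\ell\ge1}|\nu_\ell|\le(|\hat g|-a_1)_+,\qquad \sum_{\ell<m}\nu_\ell=\xi-\bigl(\hat g-\clip_{a_m}(\hat g)\bigr).
\]
Finally, the increments $a_{\ell+1}-a_\ell$ do not depend on $x$ and sum to $M-\sqrt M$. This proves the last two claims. \qed

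\subsection{Proof of Lemma~\ref{lem:filter}}
The difference $\hat y=y-g$ satisfies $\hat y^{(0)}=0$ and $\hat y^{(k+1)}=W^{(k)}\hat y^{(k)}+(W^{(k)}-I_N)g^{(k)}$. Unrolling this recursion and \eqref{eq:alg} gives the stated formula with
\[
\Psi(k,s)=\Phi(k,s+1)+\sum_{t=s+1}^{k-1}\Phi(k,t+1)\Phi(t,s+1)(W^{(s)}-I_N).
\]
Doubly stochastic matrices satisfy $\|W-J\|\le1$ and $(W-J)(W'-J)=WW'-J$. Splitting a product into blocks of length $B$ therefore gives
\[
\|\Phi(k,s)-J\|\le\delta^{\lfloor(k-s)/B\rfloor}\le e^{1-(k-s)/\tau}.
\]
Since $J(W^{(s)}-I_N)=0$, we have $J\Psi=J$, and each $\Phi$ inside the sum may be replaced by $\Phi-J$. Each summand then has norm at most $Ce^{-(k-s)/\tau}$. There are fewer than $k-s$ summands, and the bound on $\Psi-J$ follows. \qed

\subsection{Proof of Lemma~\ref{lem:moment}}
Fix a finite horizon, and let $S$ be the maximum of $\|x^{(k)}\|_{L_p}/b_k$ up to that horizon. It is finite because $|g^{(s)}|\le M^{1/4}|x^{(s)}|+\sqrt NM$. In this proof, $\mathfrak e$ denotes any quantity $\lesssim\eta^{1/4}(1+S)$. We repeatedly use $b_s\le e^{\eta(k-s)/(4\Gamma)}b_k$ for $s\le k$. By Lemma~\ref{lem:filter} and $\tau^2\sqrt N\eta M\le1$,
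\begin{equation}\label{eq:cons}
\|x^{(k)}-Jx^{(k)}\|_{L_p}\le(C+\mathfrak e)b_k .
\end{equation}

Define $o_0=0$ and
\[
o_{k+1}=(1-\eta)o_k-\frac\eta N\sum_{i,\ell}\nu_{i,\ell}^{(k-\ell)}+\sqrt{2\eta}\,\bar w^{(k)}.
\]
We bound four contributions to $o_k$ in $L_p$.
\begin{itemize}
\item The Gaussian part has covariance at most $2I_d$, so it contributes at most $C\Lambda$.
\item By Lemma~\ref{lem:inst}, $|\E_j\nu_{i,0}^{(j)}|\le\sigma^2M^{-1/4}(1+|x_i^{(j)}|)$. These means contribute at most $\mathfrak e\,b_k$.
\item The martingale differences $\nu_{i,0}^{(j)}-\E_j\nu_{i,0}^{(j)}$ are bounded by $4a_1(x_i^{(j)})$. By Lemma~\ref{lem:mart}(a), they contribute at most $Cp\sqrt\eta(\sqrt M+M^{1/4}Sb_k)\le(C+\mathfrak e)b_k$.
\item For the later installments, fix $i$ and put $\theta_j=M^{-1}\sum_{\ell\ge1}|\nu_{i,\ell}^{(j)}|\in[0,1]$. Lemma~\ref{lem:inst} gives $\E_j\theta_j\le\sigma^2M^{-5/4}(1+|x_i^{(j)}|)$. Consider the block $k-(q+1)M\le j<k-qM$, where $q\ge0$. By Lemma~\ref{lem:mart}(b), the sum of $\theta_j$ over this block has $L_p$ norm at most $(Cp+\mathfrak e)e^{\eta M(q+1)/4}b_k$. Installments from this block enter $o_k$ with a discount factor of at most $e^{-\eta M(q-1)}$. Their total contribution is at most
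\[
\sum_{q\ge0}\eta Me^{-\eta M(q-1)}(Cp+\mathfrak e)e^{\eta M(q+1)/4}b_k\le(Cp+\mathfrak e)b_k .
\]
\end{itemize}
Hence $\|o_k\|_{L_p}\le(C\Lambda+\mathfrak e)b_k$.

The difference $v_k=\bar x^{(k)}-o_k$ satisfies $v_{k+1}=v_k+\eta o_k-\frac\eta N\sum_i\nabla f_i(x_i^{(k)})$. By Assumption~\ref{as:f} and $2\eta L^2\le\mu$,
\[
\Bigl|v-\frac\eta N\nabla f(v)\Bigr|^2\le(1-\eta\mu)|v|^2+2\eta G|v|+2\eta^2G^2\le\bigl((1-\eta\mu/2)|v|+2\eta G\bigr)^2 .
\]
Therefore
\[
|v_{k+1}|\le(1-\eta\mu/2)|v_k|+2\eta\Gamma\bigl(1+|o_k|+|x^{(k)}-Jx^{(k)}|\bigr).
\]
Since $\mu=1/\Gamma$, iterating gives $\|v_k\|_{L_p}\le(C\Gamma^2\Lambda+\mathfrak e)b_k$. Combining this with \eqref{eq:cons} yields $S\le C\Gamma^3\Lambda+\mathfrak e$. We may assume that $\mathfrak e\le(1+S)/2$, so $S\le C\Gamma^3\Lambda$ for every horizon.

By Lemma~\ref{lem:filter}, identity \eqref{eq:window} holds with
\[
\Upsilon^{(k)}=(\Phi(k,0)-J)x^{(0)}+\sum_{s<k-n}\Bigl[-\eta(\Psi(k,s)-J)g^{(s)}+\sqrt{2\eta}(\Phi(k,s+1)-J)w^{(s)}\Bigr].
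\]
Since $\|\eta g^{(s)}\|_{L_p}\lesssim b_s\le e^{(k-s)/(4\tau)}b_k$, we obtain $\|\Upsilon^{(k)}\|_{L_p}\lesssim e^{-n/(4\tau)}b_k\le\eta^2b_k$. \qed

\subsection{Proof of Lemma~\ref{lem:aux}}
(i) Over any $5M$ consecutive indices, $\sum_jI_j\omega_i^{(j)}\le\Lambda^{10}$. To see this, apply the definition of $I_j$ at the last index where $I_j=1$. When $I_j=1$, we have $a_1\le2\sqrt M$, and Lemma~\ref{lem:inst} gives
\[
|\nu_{i,0}^{(j)}|^2\le16M\omega_i^{(j)},\qquad |\nu_{i,\ell}^{(j)}|\le\sqrt{M/\ell}\;\omega_i^{(j)}\quad(\ell\ge1).
\]
By the triangle inequality in $\ell^2$, summing over at most $4M$ consecutive $k$ gives
\[
\Bigl[\sum_k\Bigl(\sum_\ell A_{k-\ell,\ell}\Bigr)^2\Bigr]^{1/2}\le N\Bigl(4\sqrt{M\Lambda^{10}}+\Lambda^{10}\sqrt{M(1+\log M)}\Bigr)\le C\Gamma\Lambda^{10}\sqrt{M\log(1/\eta)}.
\]
This proves the second claim. Next, $h_k(\sum_\ell|U_{k-\ell,\ell}|)^2\le CN\tau^2\eta(\sum_\ell A_{k-\ell,\ell})^2$. So the integral of $(\sum_\ell|U_{k-\ell,\ell}|)^2$ over these steps is at most $C\Lambda^{25}\eta M\le1/4$. The other terms of $\bar u_t$ are $\lesssim\sqrt\eta$ on regular steps. They are $\lesssim1$ on terminal steps, whose total length is $\lesssim\eta$. The integral of the square of their sum is thus $\lesssim\eta$, and hence at most $1/4$.

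(ii) When $I_j=1$, the quantity $s^2$ of Lemma~\ref{lem:inst} is $\lesssim1$. This gives the moment bounds. If steps $j,\dots,j+m-1$ are all regular, the sum in \eqref{eq:partial} equals $\frac\eta NI_j\sum_i\E_j\sum_{\ell<m}\nu_{i,\ell}^{(j)}$, whose norm is $\lesssim\eta/\sqrt{mM}$. Otherwise $2m-1\le K-j<m+n$, so $m\le n\lesssim1$. In that case it suffices to note that $I_j|\E_j\nu_{i,\ell}^{(j)}|\lesssim\sqrt\eta$ for each $\ell\ge0$.

(iii) Consider the event on which all of the following hold:
\begin{itemize}
\item $|x^{(k)}|\le\Lambda^4$ and $|w^{(k)}|\lesssim1$ for $-7M\le k\le K$;
\item $|\Upsilon^{(k)}|\lesssim\eta^2$ for $0\le k\le K$;
\item $\mathsf B$ oscillates by $\lesssim\sqrt\eta$ on each step;
\item $I_j=1$ for $-2M\le j<K$.
\end{itemize}
With suitable exponents, each condition in the first three groups fails with probability at most $\eta^{20}$, by \eqref{eq:tail}, Lemma~\ref{lem:moment} and Gaussian tail bounds. When the first group holds, the conditional means of $\omega_i^{(s)}$ over $5M$ indices sum to at most $20\sigma^2(1+\Lambda^8)\le\Lambda^{10}/8$. By Lemma~\ref{lem:mart}(b), the probability that the first group holds and a given $I_j$ vanishes is at most $Ne^{-\Lambda^{10}/2}\le\eta^{20}$. There are $\lesssim1/\eta$ conditions, so the event has probability at least $1-\eta^{10}$.

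Interpolate \eqref{eq:zeta} on each step by a path $\zeta(t)$ with constant drift and noise $\sqrt2\,\mathsf B$. On the event, $|g^{(s)}|\lesssim1+\sum_\ell A_{s-\ell,\ell}\lesssim\eta^{-1/2}$ for $-n\le s<K$. Hence $z^{(k)}$, $x^{(k)}-Jx^{(k)}$, the increments of $\bar x^{(k)}$, and the oscillation of $\zeta(t)$ on a step are all $\lesssim\sqrt\eta$. It follows that $|\zeta(t)|\lesssim1$, and that $|x_i^{(k)}-\zeta_k|\lesssim\sqrt\eta$ on terminal steps. On regular steps, \eqref{eq:window} gives $|x_i^{(k)}-\zeta_k-z_i^{(k)}|\lesssim\varrho_k/D$. None of these exponents depends on $c_2$. So, for $c_2$ large, no clipping in $V^1$, $V^2$ or $r_k$ is active along $\zeta(t)$. Without clipping, the terms of $\nabla f+u_t$ telescope to the constant drift of $\zeta(t)$. Also $X_0=\zeta_0$ on the event. By uniqueness, $X_t=\zeta(t)$ there.

(iv) Integrating Assumption~\ref{as:f} along rays gives
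\[
N(\mu|x|^2/2-G|x|)\le f(x)-f(0)\le N(L|x|^2/2+G|x|).
\]
Hence $\log\int e^{f(0)-f}\lesssim1$ and $-\log\pi(x)\lesssim1+|x|^2$. The Lebesgue density of $\zeta_0$ is at most $(N/\eta)^{d/2}$, because of the Gaussian noise in the preceding update. Therefore $\rho_0\le1+(N/\eta)^{d/2}\sup_{|x|\le\Lambda^4}\pi(x)^{-1}$, and the claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:harnack}}
Let $[s,t]$ be contained in $4M$ consecutive steps. By Lemma~\ref{lem:aux}(i), $\int_s^t|u_r|^2dr\le1$. Girsanov's theorem gives a measure $\Qq$, equal to $\Pp$ on $\F_s$, under which $\widetilde{\mathsf B}_r=\mathsf B_r-\mathsf B_s-2^{-1/2}\int_s^ru$ is an $(\F_r)$-Brownian motion on $[s,t]$. Under $\Qq$ and given $\F_s$, the process $X$ is thus the diffusion \eqref{eq:LD} started at $X_s$. The density $Z_r=\frac{d\Pp}{d\Qq}\big|_{\F_r}$ is the stochastic exponential of $-2^{-1/2}\int_s^r\langle u,d\widetilde{\mathsf B}\rangle$, whose quadratic variation is at most $1/2$. Hence, for $s\le r'\le r\le t$,
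\begin{equation}\label{eq:Z}
\E[Z_r/Z_{r'}\mid\F_{r'}]=\E^{\Qq}[(Z_r/Z_{r'})^2\mid\F_{r'}]\le e^{1/2}.
\end{equation}

Take $s=t_j$, and put $\kappa(x)=\E[\Xi(Y)^2\mid Y_s=x]^{1/2}$. Then $\|\kappa\|_\pi=\|\Xi(Y)\|_{L_2}$. By the Cauchy--Schwarz inequality and \eqref{eq:Z},
\[
\E[\Xi(X)\mid\F_s]=\E^\Qq[Z_t\Xi(X)\mid\F_s]\le2\kappa(X_s).
\]
The point $X_{t_j}$ is measurable with respect to the conditioning in $\E_j$. Therefore
\[
\E[R_j\Xi(X)]\le2\,\E\bigl[(\E_jR_j)\,\kappa(X_{t_j})\bigr]\le2\bigl(\operatorname*{ess\,sup}\E_jR_j\bigr)(1+\chi_j)\|\kappa\|_\pi .
\]
Summing over $j$ proves the inequality. Taking $R=1$ and $\Xi(X)=|\psi(X_{t_{k+1}})|$ for arbitrary $\psi\in L^2(\pi)$ shows, by induction from Lemma~\ref{lem:aux}(iv), that each $\chi_k$ is finite. \qed

\subsection{Proof of Lemma~\ref{lem:decouple}}
Use the measure $\Qq$ above with $s=t_{k-n}$. The function $V$ is deterministic unless $V=V_k^2$ and $k$ is regular. In that case it depends only on $z^{(k)}$, which is a function of the vectors $(I_N-J)w^{(j)}$ for $k-n\le j<k$.

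Each of these steps $j$ is regular, so $\mathsf B$ uses only $Jw^{(j)}$ there. Hence $(I_N-J)w^{(j)}$ is $\Pp$-independent of $\bigvee_{r<t_{j+1}}\F_r$. The density $Z_{t_{j+1}}$ is measurable with respect to this $\sigma$-algebra. So the same independence holds under $\Qq$, and the law of $(I_N-J)w^{(j)}$ is unchanged. Moreover, the increments of $\widetilde{\mathsf B}$ after $t_{j+1}$ are $\Qq$-independent of $\F_{t_{j+1}}$. Conditioning successively, we find that under $\Qq$ the objects $\F_s$, $\widetilde{\mathsf B}$ and $z^{(k)}$ are independent, and $z^{(k)}$ has its original law. In all cases, then,
\[
\E^\Qq[\langle V(X_{t_k},X_t),\psi(X_t)\rangle\mid\F_s]=\kappa(X_s),\qquad
\kappa(x):=\E[\langle V(Y_{t_k},Y_t),\psi(Y_t)\rangle\mid Y_s=x].
\]
Since $\|\kappa\|_\pi\le v\|\psi\|_\pi$, we have $|\E\kappa(X_s)-\int\kappa\,d\pi|\le v\chi_k^*\|\psi\|_\pi$.

By the Cauchy--Schwarz inequality, the conditional expectations under $\Pp$ and $\Qq$ differ by at most $vR\,(P_{t-s}|\psi|^2)^{1/2}(X_s)$, where
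\[
R^2=\E^\Qq[(Z_t-1)^2\mid\F_s]=\frac12\int_s^t\E[Z_r|u_r|^2\mid\F_s]\,dr .
\]
Put $R'=\sum_{k'=k-n}^k\sum_{j\le k-n}A_{j,k'-j}$, which is $\F_s$-measurable. For $r\ge s$ in a step $k'\le k$,
\[
|u_r|^2\lesssim(1+R')^2+\sum_{k-n<j\le k'}A_{j,k'-j}^2 .
\]
For $k-n<j\le k'$, inequality \eqref{eq:Z} and Lemma~\ref{lem:aux}(ii) give
\[
\E[Z_rA_{j,\ell}^2\mid\F_s]\le e^{1/2}\,\E[Z_{t_j}\E_jA_{j,\ell}^2\mid\F_s]\lesssim1 .
\]
Since $t-s\lesssim\eta$, it follows that $R\lesssim\sqrt\eta(1+R')$. All indices $j$ that contribute to $R'$ satisfy $j\ge k-n-M\ge0$. By Lemma~\ref{lem:aux}(ii), $R$ therefore has weight $\lesssim\sqrt\eta$ at step $k-n$. By Lemma~\ref{lem:harnack}, the expected difference is $\lesssim v\sqrt\eta(1+\chi_k^*)\|\psi\|_\pi$. Adding the two errors completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:stat}}
The first bound in the minimum holds because $|V|\lesssim\sqrt\eta$. For the second, Lemma~\ref{lem:semigroup} gives
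\begin{equation}\label{eq:incr}
\|\nabla\phi(Y_t)-\nabla\phi(Y_{t_k})\|_{L_2}\le\sqrt{2\eta}\,\|\nabla^2\phi\|_\pi .
\end{equation}
The function $V_k^1$ is antisymmetric, and the pair $(Y_{t_k},Y_t)$ is exchangeable by reversibility. So the expectation for $V_k^1$ equals $\frac12\E\langle V_k^1(Y_{t_k},Y_t),\nabla\phi(Y_t)-\nabla\phi(Y_{t_k})\rangle$, and \eqref{eq:incr} gives the claim.

For regular $k$, averaging $V_k^2$ over $z^{(k)}$ gives $\nabla H(Y_{t_k})$, where
\[
H(x)=\sum_i\E\bigl[f_i\bigl(x+\clip_\varrho(z_i^{(k)})\bigr)-f_i(x)\bigr].
\]
The clipped vectors are symmetric and hence centered. Thus $|H|\le NL\varrho^2/2\lesssim\eta$, while $|\nabla H|\lesssim\sqrt\eta$. By \eqref{eq:incr}, replacing $\nabla\phi(Y_t)$ with $\nabla\phi(Y_{t_k})$ costs $\lesssim\eta\|\nabla^2\phi\|_\pi$. What remains is $\int\langle\nabla H,\nabla\phi\rangle d\pi=-\int H\Lg\phi\,d\pi$, whose absolute value is $\lesssim\eta\|\Lg\phi\|_\pi$.

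For terminal $k$, we have $V_k^2(x,x')=\psi(x')$ for a field $\psi$ whose size and Lipschitz constant are $\lesssim1$. Integration by parts gives
\[
\int\langle\psi,\nabla\phi\rangle\,d\pi=\int\phi\,\bigl(\langle\psi,\nabla f\rangle-\operatorname{div}\psi\bigr)\,d\pi .
\]
The claim follows because $\|\nabla f\|_\pi^2=\int\Delta f\,d\pi\le NLd$. \qed

\subsection{Proof of Lemma~\ref{lem:chi}}
Put $\vartheta(t)=\eta+(1+\chi_0)e^{-\lambda t/2}$ and $Q=\max_{0\le k\le K}\chi_k/\vartheta(t_k)$. By Lemma~\ref{lem:harnack}, $Q$ is finite. Fix $1\le k_1\le K$, and set
\[
T=t_{k_1},\qquad \mathcal E=(1+\sqrt\eta\,Q)\,\vartheta(T).
\]
We will show that $\chi_{k_1}\lesssim\mathcal E$. Maximizing over $k_1$ then gives $Q\lesssim1+\sqrt\eta\,Q$. Hence $Q\lesssim1$, which proves the lemma.

Let $\phi$ be a smooth compactly supported function plus a constant, with $\int\phi\,d\pi=0$ and $\|\phi\|_\pi=1$. By duality, it suffices to show that $|\E\phi(X_T)|\lesssim\mathcal E$. Put
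\[
\phi_t=P_{T-t}\phi,\qquad \Theta_t=\nabla\phi_t(X_t),\qquad H_t=|\nabla\phi_t|+|\nabla^2\phi_t|+|\Lg\phi_t|.
\]
We have $(\partial_t+\Lg)\phi_t=0$ and $(\partial_t+\Lg)\nabla\phi_t=\nabla^2f\,\nabla\phi_t$. It\^o's formula gives
\begin{align}
\E\phi(X_T)&=\E\phi_0(X_0)-\int_0^T\E\langle u_t,\Theta_t\rangle\,dt,\label{eq:duhamel}\\
d\Theta_t&=\bigl[\nabla^2f(X_t)\Theta_t-\nabla^2\phi_t(X_t)u_t\bigr]dt+\sqrt2\,\nabla^2\phi_t(X_t)\,d\mathsf B_t.\label{eq:Theta}
\end{align}
The stochastic integrals are martingales, since the derivatives of $\phi_t$ are bounded. Also, $|\E\phi_0(X_0)|\le\chi_0e^{-\lambda T}\le\mathcal E$.

Let $\varepsilon_k=\eta+\sqrt\eta\,\chi_k^*$, so that $1+\chi_k^*\le\varepsilon_k/\eta$. The function $\vartheta$ changes by at most a factor $2$ over $5M$ steps, and $e^{-\lambda(T-t)/2}\vartheta(t)\le\vartheta(T)$. Since $T\lesssim1$, Lemma~\ref{lem:semigroup} gives
\begin{equation}\label{eq:kernel}
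\varepsilon_k\|\nabla\phi_t\|_\pi\lesssim\frac{\mathcal E}{\sqrt{T-t}},\qquad
\varepsilon_k\|H_t\|_\pi\lesssim\frac{\mathcal E}{T-t}
\end{equation}
whenever $t<T$ lies in one of the steps $k,\dots,k+M$. We bound the integral in \eqref{eq:duhamel} in three parts.

\medskip\noindent\emph{Part 1: the initial steps.}
Collect all $U_{j,\ell}$ with $j<M$, and all $V_k^1,V_k^2,r_k$ with $k<2M$. These act only before $T'=\min\{T,t_{2M}\}$. By the Cauchy--Schwarz inequality, Lemma~\ref{lem:aux}(i) and Lemma~\ref{lem:harnack}, they contribute at most
\[
\E\Bigl(\int_0^{T'}|\Theta_t|^2dt\Bigr)^{1/2}\le2(1+\chi_0)\Bigl(\int_0^{T'}\|\nabla\phi_t\|_\pi^2\,dt\Bigr)^{1/2}\le2(1+\chi_0)\|\phi_{T'}\|_\pi\lesssim\mathcal E .
\]
Here we used $\frac d{dt}\|\phi_t\|_\pi^2=2\|\nabla\phi_t\|_\pi^2$ and $\|\phi_{T'}\|_\pi\le2e^{-\lambda T}$.

\medskip\noindent\emph{Part 2: discretization and network errors on steps $k\ge2M$.}
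On a regular step, $|r_k|\le\varrho_k$, and $\varrho_k$ has weight $\lesssim\eta$ at step $k$ by Lemma~\ref{lem:aux}(ii). So Lemma~\ref{lem:harnack} gives $\E|\langle r_k,\Theta_t\rangle|\lesssim\varepsilon_k\|\nabla\phi_t\|_\pi$. For $V_k^1$ on any step, and for $V_k^2$ on a regular step, apply Lemma~\ref{lem:decouple} with $v\lesssim\sqrt\eta$, followed by Lemma~\ref{lem:stat}. By \eqref{eq:kernel} and $\eta\le\varepsilon_k$, the contribution of all these terms at time $t$ is
\[
\lesssim\mathcal E\Bigl(\frac1{\sqrt{T-t}}+\min\Bigl\{\frac1{\sqrt{\eta(T-t)}},\frac1{T-t}\Bigr\}\Bigr).
\]
Its integral over $[0,T]$ is $\lesssim\mathcal E$.

On a terminal step, $|r_k|\lesssim\sqrt\eta$ and $|V_k^2|\lesssim1$. The same three lemmas bound their contribution at time $t$ by $\lesssim1+\mathcal E/\sqrt{\eta(T-t)}$. The terminal steps have total length $\lesssim\eta$, so the integral is $\lesssim\eta+\mathcal E\lesssim\mathcal E$.

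\medskip\noindent\emph{Part 3: the installments from one iteration $j$, where $M\le j<k_1$.}
Put $q=k_1-j$ and $m=\min\{M,\lceil q/2\rceil\}$. Then $q\eta/N\le T-t_j\le q\eta$. Since $q\le K\lesssim M$, we also have $q\lesssim m$. We claim that
\begin{equation}\label{eq:onecall}
\Bigl|\sum_{\ell<\min\{M,q\}}\int_{t_{j+\ell}}^{t_{j+\ell+1}}\E\langle U_{j,\ell},\Theta_t\rangle\,dt\Bigr|\lesssim\frac{\mathcal E}{q}.
\end{equation}
For $\ell<m$, write $\Theta_t=\Theta_{t_j}+(\Theta_t-\Theta_{t_j})$. The vector $U_{j,\ell}$ is bounded and $\F_{t_j}$-measurable, so \eqref{eq:Theta} gives
\begin{equation}\label{eq:move}
|\E\langle U_{j,\ell},\Theta_t-\Theta_{t_j}\rangle|\lesssim\E\Bigl[A_{j,\ell}\int_{t_j}^t(1+|u_r|)H_r(X_r)\,dr\Bigr].
\end{equation}
The sum in \eqref{eq:onecall} splits into four groups.

(a) \emph{The terms containing $\Theta_{t_j}$.} This vector is measurable with respect to the conditioning in $\E_j$. By \eqref{eq:partial} and \eqref{eq:kernel}, these terms sum to
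\[
\lesssim\eta\sqrt{\eta/m}\,(1+\chi_j)\|\nabla\phi_{t_j}\|_\pi\lesssim\frac{\mathcal E}{\sqrt{mq}}\lesssim\frac{\mathcal E}q .
\]

(b) \emph{The increment for $\ell=0$.} For $r$ in step $j$, Lemma~\ref{lem:aux}(i) gives
\[
A_{j,0}(1+|u_r|)\lesssim1+A_{j,0}^2+\Bigl(\sum_{\ell\ge1}A_{j-\ell,\ell}\Bigr)^2\lesssim1+A_{j,0}^2+\eta^{-1/2}\sum_{\ell\ge1}A_{j-\ell,\ell}.
\]
By Lemma~\ref{lem:aux}(ii) and $j\ge M$, the right side has weight $\lesssim1$ at step $j$. By \eqref{eq:move}, Lemma~\ref{lem:harnack} and \eqref{eq:kernel}, the contribution is
\[
\lesssim\frac{\mathcal E}\eta\int_{t_j}^{t_{j+1}}\frac{t_{j+1}-r}{T-r}\,dr\le\frac{\mathcal E}{\eta}\cdot\frac{h_j^2}{T-t_j}\lesssim\frac{\mathcal E}q .
\]

(c) \emph{The increments for $1\le\ell<m$.} If there are any, then $q\ge3$. For $t$ in step $j+\ell$, we have $T-t\ge q\eta/(3N)$ and $t-t_j\le2\ell\eta$. Apply the Cauchy--Schwarz inequality to the time integral in \eqref{eq:move}, using $\int_{t_j}^t(1+|u_r|)^2dr\le4$. Then apply Lemma~\ref{lem:harnack} with $R=A_{j,\ell}$ and $\Xi(X)=(\int_{t_j}^tH_r(X_r)^2dr)^{1/2}$. This bounds \eqref{eq:move} by
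\[
\lesssim\frac{\sqrt\eta}{\ell^{3/2}}\cdot\frac{\varepsilon_j}\eta\Bigl(\int_{t_j}^t\|H_r\|_\pi^2\,dr\Bigr)^{1/2}\lesssim\frac{\sqrt\eta}{\ell^{3/2}}\cdot\frac1\eta\cdot\frac{\mathcal E\sqrt{\ell\eta}}{q\eta}=\frac{\mathcal E}{\ell q\eta}.
\]
Integrating over the step and summing over $\ell<M$ gives $\lesssim\mathcal E/q$.

(d) \emph{The terms with $m\le\ell<\min\{M,q\}$.} Here $\ell\ge q/2$. Lemma~\ref{lem:harnack} and \eqref{eq:kernel} give
\[
\E|\langle U_{j,\ell},\Theta_t\rangle|\lesssim\frac{\sqrt\eta}{q^{3/2}}\cdot\frac{\mathcal E}{\eta\sqrt{T-t}} .
\]
The integral of the right side over $[t_j,T]$ is $\lesssim\mathcal E/q$.

This proves \eqref{eq:onecall}. Summing it over $j$ gives $\lesssim\mathcal E(1+\log K)\lesssim\mathcal E$. The three parts account for all of $u_t$, so $|\E\phi(X_T)|\lesssim\mathcal E$. \qed

\section{Additional Technical Lemmas}

\begin{lemma}\label{lem:mart}
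(a) For $\R^d$-valued martingale differences $D_j$ and $p\ge2$, we have $\|\sum_jD_j\|_{L_p}\le p\,(\sum_j\|D_j\|_{L_p}^2)^{1/2}$.

(b) If each $\theta_j\in[0,1]$ is $\mathcal H_{j+1}$-measurable, then for any finite range of indices and any $t>0$, we have $\Pp(\sum_j\theta_j>2\sum_j\E_j\theta_j+t)\le e^{-t}$.
\end{lemma}
\begin{proof}
Burkholder's inequality in Hilbert space \cite{Bu} states that $\|\sum_jD_j\|_{L_p}\le(p-1)\|(\sum_j|D_j|^2)^{1/2}\|_{L_p}$. Minkowski's inequality then gives (a). For (b), the bound $e^\theta\le1+2\theta$ on $[0,1]$ shows that $\exp(\sum_j(\theta_j-2\E_j\theta_j))$ is a supermartingale. Now apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:semigroup}
Let $f$ satisfy Assumption~\ref{as:f} and be smooth with bounded derivatives of every order $\ge2$. Let $\phi$ be bounded and smooth with bounded derivatives. Then $P_s\phi$ is a smooth solution of $\partial_sP_s\phi=\Lg P_s\phi$, and its spatial derivatives are bounded on bounded time intervals. For the stationary diffusion, $\E|\phi(Y_s)-\phi(Y_0)|^2\le2s\|\nabla\phi\|_\pi^2$. If moreover $\int\phi\,d\pi=0$ and $\|\phi\|_\pi=1$, then $\|P_s\phi\|_\pi\le e^{-\lambda s}$ and
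\[
\|\nabla P_s\phi\|_\pi\le\frac{e^{-\lambda s/2}}{\sqrt s},\qquad
\|\Lg P_s\phi\|_\pi\le\frac{e^{-\lambda s/2}}s,\qquad
\|\nabla^2P_s\phi\|_\pi\le\bigl(1+\sqrt{NLs}\bigr)\frac{e^{-\lambda s/2}}s .
\]
\end{lemma}
\begin{proof}
The regularity statements are standard and follow by differentiating the flow of \eqref{eq:LD}. The spectral theorem gives
\[
\E|\phi(Y_s)-\phi(Y_0)|^2=2\int\phi\,(\phi-P_s\phi)\,d\pi\le2s\|\nabla\phi\|_\pi^2 .
\]
For normalized $\phi$, it also gives $\|P_s\phi\|_\pi\le e^{-\lambda s}$, $\|\nabla P_s\phi\|_\pi^2\le\sup_{a\ge\lambda}ae^{-2as}$ and $\|\Lg P_s\phi\|_\pi\le\sup_{a\ge\lambda}ae^{-as}$. The Hessian bound follows from the integrated Bochner identity \cite{BGL},
\[
\|\nabla^2\psi\|_\pi^2=\|\Lg\psi\|_\pi^2-\int\langle\nabla\psi,\nabla^2f\,\nabla\psi\rangle\,d\pi,
\]
applied to $\psi=P_s\phi$, together with $\|\nabla^2f\|\le NL$.
\end{proof}

\end{document}
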